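# When Small-Signal Stability of All Setpoints Implies Global Stability for Angle-Droop Systems with Lossy Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The setpoints of an active distribution system change often, so stability has to be certified for many equilibria at once. A direct test is to check the eigenvalues at every setpoint. On a lossless angle-droop network, passing this test implies global stability, because the energy function is then convex. Lossy lines remove the energy function.

This paper determines how much loss the implication tolerates in the first-order angle-droop model with constant voltages. If every lossy line is a bridge with $r/x\le1$, then small-signal stability of all setpoints is equivalent to global exponential stability of all setpoints. If the bridges have ratios up to $\rho>1$, multiplying the damping by $\rho$ restores the implication. Neither restriction in the equivalence can be relaxed. We construct five-bus networks in which every setpoint is small-signal stable, yet one setpoint coexists with an attracting limit cycle. They exist for every ratio above one among radial networks, and for every positive ratio among meshed networks. When setpoints are confined to line angles of at most $\Theta<\pi/2$, the threshold for periodic orbits inside this window is $r/x=\cot\Theta$.

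## I. Introduction

Inverter-based resources move a distribution system through many operating points in a day. After a large disturbance, the system should return to whichever setpoint is in force. Energy functions answer this question for lossless lines, but they are not generally available once resistances are included [1].

For lossy systems under angle droop control, Lyapunov functions have been found through linear matrix inequalities [2] and neural networks [3], one equilibrium at a time. Cui and Zhang [4] used equilibrium-independent passivity [5] to certify all setpoints in a window of line angles together. Their condition is sufficient, and the damping it requires diverges as the window of a lossy line approaches $\pm\pi/2$. For related lossy models, [6] proves uniqueness results for synchronous states in the range where the line flows are monotone, and [7] shows that losses can create new attractors. Recent work such as [8], [9] sharpens small-signal criteria.

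The equilibrium-independent viewpoint of [4] suggests a question that does not appear to have been studied. Under angle droop, every state is a possible setpoint, and the Jacobian at that state does not depend on which setpoint is in force. Hence all setpoints are small-signal stable exactly when the Jacobian is Hurwitz everywhere. *Does this already guarantee transient stability?*

This is the hypothesis of the Markus–Yamabe conjecture [10]. For general vector fields the conjecture is true in the plane (see, e.g., [11]) and false in higher dimensions [12]. Kalman's version for feedback systems fails from order four [13]–[15], and an analogue for linear-threshold networks was recently disproved [16]. On the other hand, linear tests are known to be exact for certain positive systems [17], [18]. These results do not decide the question here. The network has a rigid sinusoidal structure, and its couplings change sign, so it is not a positive system.

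This paper shows that the answer changes at $r/x=1$ for radial networks and at $r/x=0$ for meshed networks. For the positive result, we show that a nonsingular Jacobian allows the damping of each bus to be shared among its bridges. A bridge together with its shares is passive in suitable weights if $r/x\le1$. The weights are then matched along the network, as in diagonal stability results for a single matrix on a tree or cactus [19], [20]. For the negative results, we build a fourth-order oscillator of the type studied in [13]–[15] and realize it with lossy lines, while controlling the spectrum at *all* angles. A variant of the construction works inside the angle windows of [4]. All proofs are analytic.

## II. Model and Problem Formulation

### A. Angle-Droop Dynamics

We use the model of [2], [4]. The network is a connected simple graph with $n$ buses. Line $l=(i,j)$ has susceptance $b_l>0$ and conductance $g_l\ge0$, so its $r/x$ ratio is $g_l/b_l$. A line is *lossy* if $g_l>0$, and it is a *bridge* if it lies on no cycle. In a *radial* network, all lines are bridges.

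With unit voltages and $\delta_{ij}=\delta_i-\delta_j$, the flows and injections are
$$p_{ij}=g_l-g_l\cos\delta_{ij}+b_l\sin\delta_{ij},\qquad p_i(\delta)=\sum_{j\sim i}p_{ij}.$$
For a setpoint $\delta^*\in\mathbb R^n$, the angles $\delta\in\mathbb R^n$ obey
$$T\dot\delta=-D(\delta-\delta^*)+p(\delta^*)-p(\delta),\tag{1}$$
where $T=\operatorname{diag}(\tau_k)\succ0$ holds the time constants and $D=\operatorname{diag}(d_k)\succ0$ holds the damping coefficients.

The Jacobian of (1) is $-T^{-1}J(\delta)$, where
$$(J(\delta)x)_i=d_ix_i+\sum_{j\sim i}w_{ij}(x_i-x_j),\qquad w_{ij}=b_l\cos\delta_{ij}+g_l\sin\delta_{ij}.\tag{2}$$
The matrix $J$ is periodic in each angle, and $J(0)$ is symmetric positive definite.

### B. Four Equilibrium-Independent Properties

We compare the following properties.

- **(C)** There is a diagonal $C\succ0$ with $x^\top CJ(\delta)x>0$ for all $\delta$ and all $x\ne0$.
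- **(G)** Every setpoint is globally exponentially stable.
- **(L)** Every setpoint is small-signal stable, that is, $-T^{-1}J(\delta)$ is Hurwitz for all $\delta$.
- **(N)** $J(\delta)$ is nonsingular for all $\delta$.

On any network, (C) ⇒ (G) ⇒ (L) ⇒ (N). The last two implications are standard, and the first is the usual contraction argument [21]. Indeed, put $\|x\|^2=x^\top CTx$. By periodicity, (C) gives $x^\top CJ(\delta)x\ge\sigma\|x\|^2$ for some $\sigma>0$. The deviation $x=\delta-\delta^*$ satisfies
$$T\dot x=-\Big(\int_0^1J(\delta^*+sx)\,ds\Big)x,\tag{3}$$
so $\|x(t)\|\le e^{-\sigma t}\|x(0)\|$. If the setpoint moves, the same bound holds with the additional term $\sigma^{-1}\sup_t\|\dot\delta^*\|$.

Our question is whether (L) implies (G). Under (N), the map $\delta\mapsto D\delta+p(\delta)$ is a proper local diffeomorphism of $\mathbb R^n$, and is therefore bijective by Hadamard's theorem. The setpoint is then the only equilibrium, so a failure of (G) cannot come from a second power flow solution.

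## III. Modular Decomposition at Bridges

For each line, define the quadratic form
$$E_l(\alpha,\beta)=b_l^2(\alpha+\beta)^2+g_l^2(\alpha-\beta)^2.$$
The first lemma shows that a bridge can be detached, together with part of the damping at its ends, without losing (N).

**Lemma 1 (Sharing the Damping).** *Suppose that (N) holds and that $l=(i,j)$ is a bridge. There are $u\in(0,d_i)$ and $v\in(0,d_j)$ with $E_l(1/u,1/v)\le1$ such that both components of the network without $l$ satisfy (N) when $d_i,d_j$ are replaced by $d_i-u,\ d_j-v$.*

*Proof.* Let $J_1,J_2$ be the matrices (2) of the components containing $i$ and $j$, with the original damping. Then
$$J=\operatorname{diag}(J_1,J_2)+(w_{ij}e_i-w_{ji}e_j)(e_i-e_j)^\top.$$
Since $J(0)\succ0$, (N) gives $\det J>0$ everywhere. This determinant is affine in $(w_{ij},w_{ji})$. Shifting all angles of one component changes $\delta_{ij}$ but not $J_1,J_2$, and a shift by $\pi$ reverses both $w_{ij}$ and $w_{ji}$. Averaging the two determinants gives $\det J_1\det J_2>0$ everywhere.

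Put $\alpha=[J_1^{-1}]_{ii}$ and $\beta=[J_2^{-1}]_{jj}$. Then
$$\det J=\det J_1\det J_2\,(1+\alpha w_{ij}+\beta w_{ji}).$$
The minimum of the last factor over $\delta_{ij}$ is $1-\sqrt{E_l(\alpha,\beta)}$, so $E_l(\alpha,\beta)<1$. The angles of the two components vary independently, so this also holds for the maxima $\bar\alpha,\bar\beta$.

The angles of the neighbors of $i$ in its component can be chosen so that every $w_{ik}$ there vanishes. Row $i$ of $J_1$ is then $d_ie_i^\top$. Hence $\bar\alpha\ge1/d_i$, and likewise $\bar\beta\ge1/d_j$.

Choose $1/u>\bar\alpha$ and $1/v>\bar\beta$ close enough to these values that $E_l(1/u,1/v)\le1$. Then $u<d_i$, $v<d_j$, and
$$\det(J_1-ue_ie_i^\top)=(1-u\alpha)\det J_1\ne0.$$
The same holds for the second component. ∎

The next lemma shows that the detached subsystem is passive in suitable weights. This is where the ratio $r/x=1$ enters.

**Lemma 2 (Weighted Passivity of a Damped Line).** *Let $\gamma\ge1$, $g_l\le\gamma b_l$, and $u,v>0$ with $E_l(1/u,1/v)\le1$. There are $c_i,c_j>0$ such that, for all $\delta_{ij},x_i,x_j\in\mathbb R$,*
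$$c_ix_i\big[\gamma ux_i+w_{ij}(x_i-x_j)\big]+c_jx_j\big[\gamma vx_j+w_{ji}(x_j-x_i)\big]\ge0.\tag{4}$$

*Proof.* Let $\bar E$ be the form $E_l$ with $b_l$ replaced by $\bar b=\max\{b_l,g_l\}$. Then $E_l\le\bar E\le\gamma^2E_l$, and
$$\bar E(\alpha,\beta)=A(\alpha^2+\beta^2)+2K\alpha\beta,\qquad A=\bar b^2+g_l^2,\quad K=\bar b^2-g_l^2\ge0.$$
Scale up the point $(1/(\gamma u),1/(\gamma v))$ to a point $(\alpha,\beta)$ with $\bar E(\alpha,\beta)=1$.

The terms of (4) that depend on the angle are
$$(x_i-x_j)\big[b_l\cos\delta_{ij}\,(c_ix_i-c_jx_j)+g_l\sin\delta_{ij}\,(c_ix_i+c_jx_j)\big].$$
By the Cauchy–Schwarz inequality, it suffices to prove
$$\frac{c_ix_i^2}{\alpha}+\frac{c_jx_j^2}{\beta}\ge|x_i-x_j|\sqrt{\bar E(c_ix_i,-c_jx_j)}.\tag{5}$$

Let $P=A\alpha+K\beta$ and $Q=A\beta+K\alpha$. Both are positive, and $\alpha P+\beta Q=1$. Take $c_i=Q$ and $c_j=P$, and write
$$x_i=\alpha Py,\qquad x_j=-\beta Qz,\qquad M=\alpha Py^2+\beta Qz^2.$$
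The left side of (5) equals $PQM$. Convexity of the square gives $(x_i-x_j)^2\le M$. Finally, since $K\ge0$,
$$\bar E(c_ix_i,-c_jx_j)=P^2Q^2\big(M-K\alpha\beta(y-z)^2\big)\le P^2Q^2M.$$
This proves (5). ∎

## IV. Compositional Certification of Global Stability

### A. From Local to Global Stability

**Theorem 1 (Local-to-Global Stability).** *Suppose that every lossy line is a bridge, and let $\gamma\ge1$ satisfy $g_l\le\gamma b_l$ for all lines. If (N) holds with damping $D$, then (C) holds with damping $\gamma D$.*

*In particular, if every lossy line is a bridge with $r/x\le1$, then (C), (G), (L) and (N) are equivalent and do not depend on the time constants.*

The theorem allows radial lossy feeders attached to lossless meshes, and the ratios need not be uniform. When $r/x\le1$, a single diagonal quadratic Lyapunov function certifies all setpoints with no conservatism.

*Proof.* We use induction on the number of bridges. If there is none, the network is lossless and $J(\delta)$ is symmetric. It is positive definite at $0$ and never singular, so it is positive definite everywhere. Adding $(\gamma-1)D$ preserves this, and $C=I$ works.

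Otherwise, apply Lemma 1 to a bridge $(i,j)$. By induction, the two components satisfy (C), with matrices $C_1,C_2$, once their reduced damping is multiplied by $\gamma$. Rescale $C_1$ and $C_2$ so that their entries at $i$ and $j$ are the weights $c_i,c_j$ of Lemma 2, and put $C=\operatorname{diag}(C_1,C_2)$. With damping $\gamma D$, the form $x^\top CJx$ is the sum of the forms of the two components and the left side of (4). It is therefore positive for $x\neq0$. ∎

### B. Sizing the Damping Coefficients

**Corollary 1 (Damping for Global Stability).** *On a radial network with $r/x\le1$ on every line, (G) holds if and only if there are shares $u_{kl}>0$ with*
$$d_k>\sum_{l\ni k}u_{kl}\ \text{ for every bus }k,\qquad E_l(1/u_{il},1/u_{jl})\le1\ \text{ for every line }l=(i,j).\tag{6}$$
*These constraints are convex.*

*Proof.* For necessity, apply Lemma 1 to each line in turn. For sufficiency, Lemma 2 with $\gamma=1$ prescribes a ratio $c_i/c_j$ on each line. On a tree, one diagonal $C$ realizes all these ratios, and summing (4) gives (C). The functions $u^{-2}$, $v^{-2}$ and $(uv)^{-1}$ are convex for $u,v>0$, and they enter $E_l(1/u,1/v)$ with nonnegative coefficients. ∎

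## V. Oscillations Missed by Small-Signal Analysis

### A. A Fourth-Order Oscillator

All of our examples reduce to the system
$$\dot X=(5-\nu)X-qX^2-\chi X^3+\sum_{k=1}^3Y_k,\qquad \dot Y_k=-(k+\nu)Y_k+\kappa_kX,\tag{7}$$
with $(\kappa_1,\kappa_2,\kappa_3)=(-289,\,720,\,-500)$. Its linear part has the characteristic equation $Z(s+\nu)=0$, where
$$Z(s)=s-5-\sum_{k=1}^3\frac{\kappa_k}{s+k}=\frac{(s^2+16)(s^2+s+34)}{(s+1)(s+2)(s+3)}.\tag{8}$$

**Lemma 3 (Stability for Constant Gains).** *If $\eta\ge-\frac12$ and $\operatorname{Re}s>0$, then $Z(s)+\eta\ne0$.*

*Proof.* The numerator of $Z+\eta$ is $s^4+a_3s^3+a_2s^2+a_1s+a_0$, with
$$a_3=1+\eta,\quad a_2=50+6\eta,\quad a_1=16+11\eta,\quad a_0=544+6\eta.$$
These coefficients are positive, and
$$a_3a_2a_1-a_1^2-a_3^2a_0=5\eta^2(7+12\eta).$$
The Routh–Hurwitz test settles $\eta\ne0$, and (8) settles $\eta=0$. ∎

**Lemma 4 (Periodic Orbits).**

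*(a) Let $\chi=1$. For every sufficiently small $q>0$, there is $\nu>0$ for which (7) has a hyperbolic attracting periodic orbit.*

*(b) Let $\chi=0$ and $q>0$. Every neighborhood of the origin contains a hyperbolic unstable periodic orbit of (7) for some $\nu>0$.*

The proof is a Hopf bifurcation calculation and is given in the Appendix.

### B. Sharpness of Theorem 1

**Theorem 2 (Hidden Limit Cycles).** *For every $\rho>1$ there is a radial five-bus network, and for every $\rho>0$ there is a meshed five-bus network, with damping coefficients and time constants such that:*

1. *two lines have $r/x=\rho$, and the other lines are lossless;*
2. *every setpoint in $\mathbb R^5$ is small-signal stable;*
3. *for some setpoint, (1) has a hyperbolic attracting periodic orbit.*

Properties 2 and 3 survive small changes of the parameters, by compactness of the torus of angles and by hyperbolicity. The orbit is a hidden attractor in the sense of [22], since the only equilibrium is stable.

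In the construction, a strong line supplies the variable $X$ and three weakly attached buses supply the $Y_k$. Losses are needed to produce the two negative gains $\kappa_1$ and $\kappa_3$.

*Proof.* Fix $q=3\xi>0$ and $\nu>0$ from Lemma 4(a), with $3\xi^2\le\frac12$. Put $\mu=\nu-5-3\xi^2$. Let $h>0$ be small. The index $k$ runs over $1,2,3$.

**Step 1: the network.** Let $(\rho_1,\rho_2,\rho_3)=(\rho,0,\rho)$. Let $(\zeta_1,\zeta_2,\zeta_3)$ be $(0,0,0)$ in the radial case and $(1,0,1)$ in the meshed case. The lines are as follows.

| Line | Susceptance | Conductance |
|---|---|---|
| $(4,5)$ | $3/4$ | $0$ |
| $(4,k)$ | $h^3$ | $\rho_kh^3$ |
| $(5,k)$, present if $\zeta_k=1$ | $h^3$ | $0$ |

Write $\theta_k=\delta_4-\delta_k$ and $\epsilon=1+\cos\delta_{45}$, and define
$$\begin{aligned}
S_k(\theta)&=(1-\zeta_k)\cos\theta+\rho_k\sin\theta,\\
U_k(\theta)&=(1+\zeta_k)\cos\theta+\rho_k\sin\theta,\\
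V_k(\theta)&=(1+\zeta_k)\cos\theta-\rho_k\sin\theta.
\end{aligned}$$
Set $w_{5k}=w_{k5}=0$ for absent lines. Since $|\cos\delta_{5k}+\cos\theta_k|\le\sqrt{2\epsilon}$, we have, uniformly in $\delta$,
$$\begin{aligned}
w_{4k}+w_{5k}&=h^3\big(S_k(\theta_k)+O(\sqrt\epsilon)\big),\\
w_{4k}-w_{5k}&=h^3\big(U_k(\theta_k)+O(\sqrt\epsilon)\big),\\
w_{k4}-w_{k5}&=h^3\big(V_k(\theta_k)+O(\sqrt\epsilon)\big).
\end{aligned}\tag{9}$$

The minimum of $S_k$ is $-m_k$, where $m_k=\sqrt{(1-\zeta_k)^2+\rho_k^2}>0$. It is attained at a single angle $\theta_k^\circ$ modulo $2\pi$. The values $U_k^\circ,V_k^\circ$ at this angle satisfy
$$U_k^\circ V_k^\circ=\frac{(1-\zeta_k^2)^2-\rho_k^4}{m_k^2}.\tag{10}$$
For $k=2$ this equals $1$. For $k=1,3$ it equals $1-\rho^2$ in the radial case and $-\rho^2$ in the meshed case. Thus the assumptions on $\rho$ are exactly what makes
$$\lambda_k=\frac{U_k^\circ V_k^\circ}{2\kappa_k}$$
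positive for all $k$. We choose
$$\tau_k=h^2\lambda_k,\qquad d_k=(k+\nu)\tau_k,$$
$$\tau_4=\tau_5=h^4,\qquad d_4=d_5=\frac32+\frac{h^3}{2}\sum_km_k+h^4\mu.$$

**Step 2: every setpoint is small-signal stable.** Suppose not. Then along a sequence $h\to0$ there are angles $\delta$, numbers $s$ with $\operatorname{Re}s\ge0$, and complex vectors $x\ne0$ with $(sT+J(\delta))x=0$. Write $x_4=W+X$ and $x_5=W-X$. The estimates below are uniform in $\delta$ and $s$.

Row $k$ reads
$$\big(h^2\lambda_k(s+k+\nu)+w_{k4}+w_{k5}\big)x_k=(w_{k4}+w_{k5})W+(w_{k4}-w_{k5})X.$$
Since $|s+k+\nu|\ge1$, this gives $|x_k|=O(h)(|X|+|W|)$.

In the sum of rows 4 and 5, the line $(4,5)$ cancels. What remains is $|(h^4s+d_4)W|=O(h^3)(|X|+|W|)$. Since $|h^4s+d_4|\ge1$, we get $|W|=O(h^3)|X|$. Hence $X\ne0$, and we normalize $X=1$. By (9),
$$x_k=\frac{hV_k(\theta_k)}{\lambda_k(s+k+\nu)}+O(h^2+h\sqrt\epsilon).$$

The difference of rows 4 and 5, divided by $2h^4$, now gives
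$$s+\mu+\Gamma=\sum_k\frac{U_k(\theta_k)V_k(\theta_k)}{2\lambda_k(s+k+\nu)}+O(h+\sqrt\epsilon),\tag{11}$$
with the real number
$$\Gamma=\frac{1}{2h^4}\Big(3\epsilon+\sum_k(h^3m_k+w_{4k}+w_{5k})\Big).$$
Using (9) and $\sqrt\epsilon/h\le h(1+\epsilon/h^4)$, we obtain for small $h$
$$\Gamma\ge\frac{\epsilon}{h^4}+\frac1{2h}\sum_k\big(m_k+S_k(\theta_k)\big)-O(h).\tag{12}$$

The right side of (11) is bounded and $\operatorname{Re}s\ge0$, so $\Gamma$ is bounded above. Then (12) forces $\epsilon\to0$ and $\theta_k\to\theta_k^\circ$ modulo $2\pi$, and (11) shows that $s$ is bounded. Along a subsequence, $\Gamma\to\Gamma_0\ge0$ and $s\to s_0$ with $\operatorname{Re}s_0\ge0$. The limit of (11) is
$$Z(s_0+\nu)+\Gamma_0-3\xi^2=0,$$
which contradicts Lemma 3. So (L) holds for all small $h$.

**Step 3: the periodic orbit.** Choose a setpoint with $\delta_{45}^*=\pi+2h^2\xi$ and $\theta_k^*=\theta_k^\circ$. Scale the deviation $x=\delta-\delta^*$ as
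$$x_4=h^4W+h^2X,\qquad x_5=h^4W-h^2X,\qquad x_k=2h^3Y_k/U_k^\circ.$$
On bounded sets of the new variables,
$$p_{45}=-p_{54}=-\tfrac32h^2(\xi+X)+h^6(\xi+X)^3+O(h^{10}).$$
Every other flow differs from its linearization at the setpoint by $O(h^7)$. At the setpoint, (9) holds with $\sqrt\epsilon=O(h^2)$.

Substitute these expressions into (1), and take the difference and the sum of the equations for buses 4 and 5. In the difference, the terms of order $h^2$ and $h^5$ cancel by the choice of $d_4$. The result is
$$\begin{aligned}
\dot X&=-\mu X-\big((\xi+X)^3-\xi^3\big)+\textstyle\sum_kY_k+O(h),\\
\dot Y_k&=-(k+\nu)Y_k+\kappa_kX+O(h),\\
h^4\dot W&=-\tfrac32W+O(h).
\end{aligned}$$
Each remainder is $h$ times an analytic function of $(X,Y,W,h)$. At $h=0$, the first two equations are (7) with $q=3\xi$ and $\chi=1$.

In the fast time $t/h^4$ and at $h=0$, the set $W=0$ consists of equilibria with normal eigenvalue $-\frac32$. By Fenichel's theorem [23], any compact piece of it persists for small $h$ as an exponentially attracting, locally invariant graph, which is $C^2$ in $(X,Y,h)$. In the original time, the vector field on this graph converges to (7) in $C^1$. The orbit of Lemma 4(a) therefore persists, and it is hyperbolic and attracting in the full system. ∎

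A bounded increase in damping always removes these oscillations. Consider any network with ratios at most $\rho$ that satisfies (L). Placing bus $k$ at angle $\pi$ and all other buses at $0$ makes $J$ symmetric, and hence positive definite by (L). Thus $d_k>\sum_{l\ni k}b_l$. Each line contributes at least $-(2b_l+g_l)(x_i^2+x_j^2)$ to $x^\top Jx$, so the damping $(2+\rho)D$ satisfies (C) with $C=I$.

### C. Oscillations Inside an Operating Window

The setpoint in Theorem 2 has a line angle close to $\pi$. We now show that a related failure occurs within the windows considered in [4]. For $0<\Theta<\pi/2$, let
$$\mathcal S_\Theta=\{\delta:\ |\delta_{ij}|\le\Theta\text{ on every line}\}.$$

**Theorem 3 (Threshold for Operating Windows).**

*(a) If every line has $r/x\le\cot\Theta$, then every setpoint in $\mathcal S_\Theta$ is small-signal stable and attracts all trajectories that remain in $\mathcal S_\Theta$.*

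*(b) For every $\rho>\cot\Theta$, there is a four-bus star with ratios at most $\rho$, with damping coefficients and time constants such that every setpoint in $\mathcal S_\Theta$ is small-signal stable, but for one of these setpoints (1) has an unstable periodic orbit inside $\mathcal S_\Theta$.*

Part (a) is the familiar monotone regime (compare [6]). It is included to show that (b) is sharp.

*Proof.* (a) All $w_{ij}$ are nonnegative on the convex set $\mathcal S_\Theta$. So $-T^{-1}J$ has nonnegative off-diagonal entries and row sums $-d_k/\tau_k$ there. It is Hurwitz by Gershgorin's theorem, and (3) shows that $\|x\|_\infty$ decays exponentially.

(b) Join bus 4 to buses $k=1,2,3$ by lines $(b_k,g_k)$. With $\theta_k=\delta_4-\delta_k$, now let
$$U_k(\theta_k)=w_{4k}=b_k\cos\theta_k+g_k\sin\theta_k,\qquad V_k(\theta_k)=w_{k4}=b_k\cos\theta_k-g_k\sin\theta_k.$$
Let $U_k^\circ,V_k^\circ$ be the values at $-\Theta$.

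Take $(b_k,g_k)=(1,\rho)$ for $k=1,3$, so that $U_k^\circ<0$. Take $0<g_2<b_2\cot\Theta$, so that $U_2^\circ>0$, with $b_2$ small enough that $\sum_kU_k^\circ<0$. All $V_k^\circ$ are positive, so $\lambda_k=U_k^\circ V_k^\circ/\kappa_k>0$. On $[-\Theta,\Theta]$, each $U_k$ has its only minimum at $-\Theta$, and $U_k'(-\Theta)>0$.

Put $q=\frac12\sum_kU_k'(-\Theta)$ and $\xi=1/(4q)$. Lemma 4(b) provides $\nu>0$ and an orbit on which $|X|<\xi$. Choose
$$\tau_k=\lambda_k/h,\quad d_k=(k+\nu)\tau_k,\quad\tau_4=h,\quad d_4=-\sum_kU_k^\circ+h\big(\nu-\tfrac{11}2\big).$$

Suppose that, along a sequence $h\to0$, some setpoint in $\mathcal S_\Theta$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Eliminating $x_1,x_2,x_3$ as in Step 2 gives
$$s+\nu-\tfrac{11}2+\Gamma=\sum_k\frac{U_k(\theta_k)V_k(\theta_k)}{\lambda_k(s+k+\nu)}+O(h),\qquad\Gamma=\frac1h\sum_k\big(U_k(\theta_k)-U_k^\circ\big)\ge0.$$
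Again $\Gamma$ and $s$ are bounded, so $\theta_k\to-\Theta$. A subsequential limit gives $Z(s_0+\nu)+\Gamma_0-\frac12=0$, which contradicts Lemma 3.

Finally, take $\theta_k^*=-\Theta+h\xi$, and scale $x_4=hX$ and $x_k=h^2Y_k/U_k^\circ$. Expanding (1) gives
$$\begin{aligned}
\dot X&=\big(\tfrac{11}2-\nu\big)X-q(2\xi X+X^2)+\textstyle\sum_kY_k+O(h),\\
\dot Y_k&=-(k+\nu)Y_k+\kappa_kX+O(h).
\end{aligned}$$
Since $2q\xi=\frac12$, this is a smooth perturbation of (7) with $\chi=0$, and the hyperbolic orbit persists. Along it, $\theta_k=-\Theta+h(\xi+X)+O(h^2)$, which lies in $(-\Theta,\Theta)$ for small $h$. ∎

## VI. Case Study

We compare Corollary 1 with the certificate of [4] in closed form. Take two buses with equal damping $d$, joined by a line with $g=b=1$. To certify the window $\mathcal S_\Theta$, Theorem 1 and Lemma 2 of [4] require
$$d>\frac{\sin\Theta}{2\cos^2\Theta}.$$
By Corollary 1, all setpoints are globally exponentially stable if and only if $d>2$. The two bounds meet at $\Theta\approx62^\circ$. For narrower windows, [4] gives a regional guarantee with less damping. For wider windows, it requires more damping than global stability does.

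On any radial network with $r/x\le1$, the shares $u_{il}=u_{jl}=2b_l$ satisfy the line constraints in (6). Hence $d_k>2\sum_{l\ni k}b_l$ guarantees (G), whatever the size of the network.

## VII. Conclusion

For the constant-voltage angle-droop model, small-signal stability of all setpoints is equivalent to their global exponential stability when every lossy line is a bridge with $r/x\le1$. Two bridges with any larger ratio, or two lines on cycles with any positive ratio, can produce an attracting oscillation that no eigenvalue test at a setpoint detects.

These thresholds are sharp for classes of networks, and an individual network beyond them may still satisfy the equivalence. The counterexamples have small oscillations, widely separated parameters and specially chosen time constants. Whether small-signal stability for all setpoints *and all time constants* implies global stability beyond the thresholds remains open.

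## References

[1] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, 1989.

[2] Y. Zhang and L. Xie, "A transient stability assessment framework in power electronic-interfaced distribution systems," *IEEE Trans. Power Syst.*, 2016.

[3] T. Huang, S. Gao, and L. Xie, "A neural Lyapunov approach to transient stability assessment of power electronics-interfaced networked microgrids," *IEEE Trans. Smart Grid*, 2022.

[4] W. Cui and B. Zhang, "Equilibrium-independent stability analysis for distribution systems with lossy transmission lines," arXiv:2203.04580, 2022.

[5] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, 2011.

[6] R. Delabays, S. Jafarpour, and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," arXiv:2202.02439, 2022.

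[7] F. Hellmann et al., "Network-induced multistability: Lossy coupling and exotic solitary states," arXiv:1811.11518, 2018.

[8] I. Bačić et al., "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[9] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[10] L. Markus and H. Yamabe, "Global stability criteria for differential systems," *Osaka Math. J.*, 1960.

[11] C. Gutiérrez, "A solution to the bidimensional global asymptotic stability conjecture," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1995.

[12] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, and F. Mañosas, "A polynomial counterexample to the Markus–Yamabe conjecture," *Adv. Math.*, 1997.

[13] R. E. Fitts, "Two counterexamples to Aizerman's conjecture," *IEEE Trans. Autom. Control*, 1966.

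[14] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, 1988.

[15] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dynam. Contin. Discrete Impuls. Systems*, 1996.

[16] Ş. Sabău, "A counterexample to a conjecture on the global exponential stability of linear-threshold networks," arXiv:2612.10134, 2026.

[17] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," arXiv:1508.04983, 2015.

[18] R. Drummond, C. Guiver, and M. C. Turner, "Aizerman conjectures for a class of multivariate positive systems," *IEEE Trans. Autom. Control*, 2023.

[19] A. Berman and D. Hershkowitz, "Matrix diagonal stability and its implications," *SIAM J. Algebraic Discrete Methods*, 1983.

[20] M. Arcak, "Diagonal stability on cactus graphs and application to network stability analysis," *IEEE Trans. Autom. Control*, 2011.

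[21] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, 1998.

[22] G. A. Leonov and N. V. Kuznetsov, "Hidden attractors in dynamical systems," *Int. J. Bifurcation Chaos*, 2013.

[23] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, 1979.

[24] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I, ch. VIII. Springer, 1985.

## Appendix: Proof of Lemma 4

### A. The Hopf Branch

At $\nu=0$, the linearization of (7) has the simple eigenvalues $\pm4\mathrm i$ and two eigenvalues with negative real part. Changing $\nu$ shifts all of them by $-\nu$.

We use the Hopf theorem with exchange of stability [24] in the following form. The small periodic orbits form one family
$$X(t)=2a\cos\omega t+O(a^2),$$
where $a$ is the first Fourier coefficient of $X$. The functions $\nu(a,q)$ and $\omega(a,q)$ are smooth and even in $a$, so
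$$\nu=\nu_2(q)a^2+\nu_4(q)a^4+O(a^6),\qquad\omega=4+O(a^2).$$
For small $a>0$, locally uniformly in $q$, the orbit is hyperbolic and attracting if $\partial_a\nu<0$. It is hyperbolic and unstable if $\partial_a\nu>0$.

To check these signs, write the return map on the attracting center manifold as $\varrho\mapsto\varrho(1+G(\varrho,\nu,q))$, where $\partial_\nu G<0$. The family is the set $G=0$, so $\partial_\varrho G$ has the sign of $\partial_a\nu$.

### B. A Balance Identity

Let $X_j$ and $F_j$ be the Fourier coefficients of $X$ and of $F=qX^2+\chi X^3$. Put $Z_j=Z(\nu+\mathrm ij\omega)$. Then (7) gives $Z_jX_j+F_j=0$.

As in the Popov criterion, the integral of $F\dot X$ over a period vanishes. This means $\sum_{j\ge1}j\operatorname{Im}(F_j\overline{X_j})=0$, or
$$a^2\operatorname{Im}Z_1+\sum_{j\ge2}\frac{j\operatorname{Im}Z_j}{|Z_j|^2}\,|F_j|^2=0.\tag{13}$$
For small $a$, the weights in the sum are bounded uniformly in $j$.

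From (8), for real $y$ (with $y\ne\pm4$ in the second formula),
$$I(y):=\operatorname{Im}Z(\mathrm iy)=\frac{y(y^2-16)^2(y^2-23)}{(y^2+1)(y^2+4)(y^2+9)},$$
$$R(y):=\frac{I(y)}{|Z(\mathrm iy)|^2}=\frac{y(y^2-23)}{(34-y^2)^2+y^2}.$$
In particular, $R(8)=\frac{82}{241}$ and $R(12)=\frac{363}{3061}$. Also $Z'(4\mathrm i)=-\frac85\mathrm i$, so
$$\operatorname{Re}Z_1=\tfrac85(\omega-4)+O(a^4),\qquad\operatorname{Im}Z_1=I(\omega)-\tfrac85\nu\,\big(1+O(a^2)\big).\tag{14}$$
Since $I$ has a double zero at $4$, we have $I(\omega)=O(a^4)$.

### C. The Two Leading Coefficients

We have $F=2qa^2(1+\cos2\omega t)+O(a^3)$. By Parseval's identity, the sum in (13) is $2R(8)q^2a^4+O(a^5)$. Comparing the terms of order $a^4$ gives
$$\nu_2(q)=\tfrac54R(8)q^2=\tfrac{205}{482}q^2.$$
For fixed $q>0$ and small $a>0$, both $\nu$ and $\partial_a\nu$ are therefore positive. This proves (b).

Now let $\chi=1$ and $q=0$. Then $\nu_2=0$, and
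$$F=6a^3\cos\omega t+2a^3\cos3\omega t+O(a^4).$$
The first harmonic gives $Z_1=-3a^2+O(a^3)$. By (14), $\omega^2-16=-15a^2+O(a^3)$, and hence
$$I(\omega)=\frac{4\cdot225\cdot(-7)}{17\cdot20\cdot25}\,a^4+O(a^5)=-\frac{63}{85}a^4+O(a^5).$$
The sum in (13) is now $3R(12)a^6+O(a^7)$. Comparing the terms of order $a^6$ gives
$$\nu_4(0)=\frac58\Big(\frac{1089}{3061}-\frac{63}{85}\Big)<0.$$

For small $q>0$, we thus have $\nu_2(q)>0>\nu_4(q)$, with $\nu_4(q)$ bounded away from zero. Choose $a^2=3\nu_2/(4|\nu_4|)$, which tends to zero with $q$. Then
$$\nu=\tfrac13|\nu_4|a^4+O(a^6)>0,\qquad\partial_a\nu=-\tfrac43|\nu_4|a^3+O(a^5)<0.$$
The corresponding orbit is hyperbolic and attracting, which proves (a). ∎
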